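# PAR Is Enough: Piecewise-Affine Regularizers Match Every Convex Regularizer in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a convex regularizer that couples the weights of a model can quantize it better than coordinatewise piecewise-affine regularization (PAR). For high-dimensional least squares with Gaussian features and i.i.d. true weights, we prove that it cannot. With noisy labels, a finite list of PARs matches the test error, weight distribution and quantization rate of every convex regularizer to any prescribed accuracy, even if the strength of that regularizer is tuned on the data. Without noise, a PAR with explicit slopes recovers a quantized model from asymptotically fewest samples among all convex regularizers. For Gaussian weights, we also find the exact tradeoff between error and quantization rate.

## 1 Introduction

Low-bit weights reduce the cost of storing and running large models. One way to obtain them is to train with a regularizer that attracts the weights to a finite grid $\mathcal Q$. Early regularizers for quantization-aware training were nonconvex (Yin et al., 2018; Bai et al., 2019). Jin et al. (2025) showed that a convex, piecewise-affine function with kinks on $\mathcal Q$ also works, and built the PARQ method on it. Ma and Xiao (2025) proved that, under genericity conditions, such a regularizer leaves no more weights off the grid than there are samples.

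Jin et al. single out convexity and nonsmoothness as the properties that matter. They take the regularizer to be separable and leave its slopes free. However, a convex function on $\mathbf R^d$ can have a differently shaped corner at each of the $|\mathcal Q|^d$ quantized models. *Is any such function a better quantizer than PAR?* We answer this question in the standard model of high-dimensional regression.

### 1.1 The regression model

Let $W$ be a sub-Gaussian random variable, and let $w^\circ\in\mathbf R^d$ have i.i.d. entries distributed as $W$. We observe $A$ and
$$y=Aw^\circ+\sigma\xi .$$
Here $A\in\mathbf R^{n\times d}$ has i.i.d. $N(0,1/d)$ entries, $\xi\sim N(0,I_n)$, and $w^\circ,A,\xi$ are independent. We fix $\sigma\ge0$ and let $d\to\infty$ with $n/d\to\delta\in(0,\infty)$. On $\mathbf R^d$ we use the normalized inner product $\langle x,x'\rangle=\frac1d\sum_i x_ix_i'$ and its norm $\|\cdot\|$. The usual Euclidean norm is $\|\cdot\|_2$.

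A *regularizer* is any closed proper convex function $R$ on $\mathbf R^d$. A *fit* of $R$ is a solution, with $R(w)<\infty$, of
$$\min_w\ \tfrac12\|y-Aw\|_2^2+\lambda R(w)\quad\text{for some }\lambda>0,\qquad\text{or of}\qquad \min_{w:\,Aw=y}R(w).\tag{1}$$
If the solution interpolates, meaning $Aw=y$, we require it to be the only solution of its problem. Without this requirement, $w^\circ$ would be a fit of $R=0$ whenever $\sigma=0$.

The *outcome* of $w$ is the pair $o(w)=(r(w),\nu(w))$. Here $r(w)=\|w-w^\circ\|^2$ is the excess test error, and $\nu(w)$ is the empirical distribution of the pairs $(w_i^\circ,w_i)$. The *quantization rate* $\operatorname{qr}(\nu)=\nu(\mathbf R\times\mathcal Q)$ is the fraction of weights lying exactly on the grid. We measure distances between outcomes by
$$|r-r'|+\sum_{m\ge1}2^{-m}\Big|\int\varphi_m\,d\nu-\int\varphi_m\,d\nu'\Big|,$$
where the $\varphi_m$ are fixed 1-Lipschitz functions, bounded by 1, that determine weak convergence.

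### 1.2 Outline and contributions

In Section 2, we define a set $\mathcal O$ of outcomes through scalar proximal maps. In Section 3, we show that every convex regularizer stays near $\mathcal O$ and that, for $\sigma>0$, PARs approach every point of it. In Section 4, we compute optimal slopes. The proofs are in Appendix A.

The closest work is that of Celentano and Montanari (2022). They bound from below the squared error of deterministic sequences of convex penalties that satisfy a condition called $\delta$-bounded width, and they prove tightness under further hypotheses. Their condition is a restriction in the overparameterized regime. The function $\mathcal E$ and equation (5) below come from their work. Celentano (2021) relates permutation-invariant penalties to separable ones, and Han (2023) relates least squares over a fixed convex set to Gaussian denoising. Traonmilin et al. (2021) study optimal convex regularizers for sparse and low-rank models.

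In signal processing, PAR is known as the sum-of-absolute-values penalty (Nagahara, 2015). Keiper et al. (2017) computed recovery thresholds for finite alphabets. Hayakawa and Hayashi (2018) optimized the slopes within this class, for message passing.

Our contributions are as follows.

- We remove the width condition. Our bounds hold for *every* convex regularizer, along its whole regularization path, with a failure probability that is exponentially small uniformly in the regularizer.
- We go beyond squared error and characterize all limiting joint distributions of true and fitted weights when $\sigma>0$. PAR reproduces each of them, including the fraction of exactly quantized weights.
- We determine two exact limits of convex quantization: the number of samples needed to recover a quantized model, and the error incurred at a given quantization rate when the true weights are Gaussian.

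## 2 Scalar proximal maps

### 2.1 Proximal maps of PAR

A *scalar map* is a nondecreasing, 1-Lipschitz function $\eta:\mathbf R\to\mathbf R$. These are exactly the proximal maps of closed proper convex functions on $\mathbf R$.

A scalar *PAR* is a convex function that is piecewise affine on a compact interval and infinite outside it. It has finitely many knots, among which we count the endpoints. It need not be symmetric, and the interval may be a point. Proximal maps of PARs are exactly the continuous staircases that have finitely many pieces of slope 0 or 1 and are flat at both ends. The heights of the flat pieces are the knots.

A *block PAR* is a function $\sum_i\Psi_i(w_i)$ obtained by splitting the coordinates into finitely many blocks and using one scalar PAR on each block. These scalar PARs and the limiting proportions of the blocks do not depend on $d$.

Let $G\sim N(0,1)$ be independent of $W$, and put $Y=W+\tau G$ for $\tau>0$. Gaussian integration by parts gives
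$$\tau\,\mathbf E\eta'(Y)=\mathbf E\big[G(\eta(Y)-W)\big].\tag{2}$$
Define $\mathcal E(\tau)=\inf_\eta\mathbf E(\eta(Y)-W)^2$, where the infimum is over scalar maps.

**Lemma 2.1.**

(a) Let $\Psi$ be closed, proper and convex, and let $h_\tau=\mathbf{prox}_{\tau\Psi}(W+\tau G)-W$. If $\tau'>\tau$, then $h_{\tau'}$ lies between $h_\tau$ and $(\tau'/\tau)h_\tau$.

(b) The function $\mathcal E$ is bounded and continuous, and $\mathcal E(\tau)/\tau^2$ is nonincreasing.

(c) The infimum is attained by a scalar map $\eta_\star$ with $\mathbf E\eta_\star'(Y)=\mathcal E(\tau)/\tau^2$.

We write $\delta^\star=\lim_{\tau\to0}\mathcal E(\tau)/\tau^2\le1$.

### 2.2 Admissible outcomes

For an error $r$, put $\tau(r)=\sqrt{(\sigma^2+r)/\delta}$. A pair $(r,\nu)$ with $\tau=\tau(r)>0$ is *admissible* if there is a random scalar map $\eta$, independent of $(W,G)$, such that
$$\nu=\operatorname{Law}(W,\eta(Y)),\qquad \mathbf E(\eta(Y)-W)^2\le r,\qquad \mathbf E\eta'(Y)\le\delta.\tag{3}$$
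If $\sigma=0$ and $\delta\ge\delta^\star$, we also call $(0,\operatorname{Law}(W,W))$ admissible. Let $\mathcal O$ be the set of admissible outcomes.

## 3 PAR versus general convex regularizers

**Theorem 3.1 (Scalar reduction).** For all $M,\gamma>0$ there are $c>0$ and $d_0$ with the following property. For every $d\ge d_0$ and every regularizer $R$ on $\mathbf R^d$, with probability at least $1-e^{-cd}$, every fit $\hat w$ of $R$ with $r(\hat w)\le M$ satisfies
$$\operatorname{dist}(o(\hat w),\mathcal O)<\gamma .$$

The usual analysis compares a fit with the proximal map of a multiple of $R$. For an arbitrary $R$, it is difficult to control that multiple. We use only the sublevel sets of $R$. They are nested, so they can be bracketed by a bounded number of deterministic convex sets, however irregularly $R$ grows. We then use the fact that each coordinate of a convex projection is a scalar map when the other inputs are held fixed.

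For the converse, we use the square-root form of the objective:
$$\min_w\ \sqrt d\,\|y-Aw\|_2+\sum_i\Psi_i(w_i).\tag{4}$$
A solution $\hat w$ that does not interpolate is a fit in the sense of (1), with $\lambda=\|y-A\hat w\|_2/\sqrt d$.

**Theorem 3.2 (Simulation by PAR).** Let $\sigma>0$, let $\mathcal Q$ be finite, and let $(r,\nu)\in\mathcal O$ and $\gamma>0$. There is a block PAR such that, with probability tending to one, every solution $\hat w$ of (4) is a fit and satisfies
$$\operatorname{dist}\big(o(\hat w),(r,\nu)\big)\le\gamma,\qquad \operatorname{qr}(\nu(\hat w))\ge\operatorname{qr}(\nu)-\gamma .$$

This PAR may have knots outside $\mathcal Q$. Weights on those knots are not counted as quantized. Together, the two theorems answer our question.

**Corollary 3.3.** Let $\sigma>0$, let $\mathcal Q$ be finite, and let $M,\gamma>0$. There is a finite list of block PARs such that, for every sequence of regularizers $R_d$, the following holds with probability tending to one. For each fit $\hat w$ of $R_d$ with $r(\hat w)\le M$, some PAR in the list has a fit whose outcome is within $\gamma$ of $o(\hat w)$ and whose quantization rate is at least that of $\hat w$ minus $\gamma$.

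We can also read off the best error. For $\sigma>0$, Lemma 2.1(b) shows that
$$\sigma^2+\mathcal E(\tau)=\delta\tau^2\tag{5}$$
has a unique positive root $\tau^\star$, and that (3) forces $\tau\ge\tau^\star$. By Lemma 2.1(c), the map $\eta_\star$ satisfies (3) at $\tau^\star$. Hence the infimal asymptotic error of convex regularization is exactly $\mathcal E(\tau^\star)$, for every $\delta$.

### 3.1 Regularizers chosen from the data

PARQ estimates its grid during training. By a union bound, Theorem 3.1 allows $R$ to be chosen from the data in any way, among $e^{o(d)}$ candidates fixed in advance. This covers grids and slopes that are described by $o(d)$ bits in total.

Some restriction on this dependence is necessary. Let $\sigma=0$ and $w^\circ\in\mathcal Q^d$. Let $R_A$ be the convex envelope of the function equal to $\|Av\|_2^2$ on $\mathcal Q^d$ and infinite elsewhere. If a convex combination $\sum_v\alpha_vv$ of grid points interpolates, then $\sum_v\alpha_v\|Av\|_2^2\ge\|y\|_2^2$, with equality only if $Av=y$ whenever $\alpha_v>0$. Almost surely $A$ is injective on $\mathcal Q^d$. Thus $R_A$ recovers $w^\circ$ from a single sample.

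## 4 Choosing the slopes

### 4.1 Quantized true weights

Suppose that $W$ takes values $q_1<\dots<q_k$ with positive probabilities $p_1,\dots,p_k$, where $k\ge2$. For $j<k$, put
$$\omega_j=p_j+p_{j+1},\qquad x_j=(p_j-p_{j+1})/\omega_j .$$
Let $\bar x$ be the nondecreasing sequence that minimizes $\sum_j\omega_j(\bar x_j-x_j)^2$. Define $a_j$ by
$$\frac{a_j}{\mathbf E|G+a_j|}=\bar x_j,\tag{6}$$
and set $a_0=-\infty$ and $a_k=+\infty$. Let $\Psi^\star$ be the PAR on $[q_1,q_k]$ with slope $a_j$ on $[q_j,q_{j+1}]$.

**Theorem 4.1.** Let $\sigma=0$. Then
$$\delta^\star=\sum_{j=1}^kp_j\,\mathbf E\operatorname{dist}\big(G,[a_{j-1},a_j]\big)^2 .\tag{7}$$

(a) If $\delta>\delta^\star$, then with probability tending to one, $w^\circ$ is the unique interpolant that minimizes $\sum_i\Psi^\star(w_i)$.

(b) If $\delta<\delta^\star$, there are $r_0,c>0$ such that, for all large $d$ and every regularizer $R$, with probability at least $1-e^{-cd}$ every fit of $R$ has error at least $r_0$.

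We note three consequences.

- If $2^b$ levels are equally frequent, all finite slopes vanish and $\delta^\star=1-2^{-b}$. No convex regularizer improves on the box constraint.
- The optimal PAR has a kink at every interior level exactly when $p_j^2>p_{j-1}p_{j+1}$ for all interior $j$.
- If $p_j\propto e^{-q_j^2/2}$ on $\Delta\mathbf Z\cap[-1/\Delta,1/\Delta]$ and $\Delta\to0$, then $1-\delta^\star\sim\Delta^2/(2\pi)$. On bounded intervals, $a_j\sim\frac{\Delta}{\sqrt{2\pi}}\cdot\frac{q_j+q_{j+1}}2$. Up to scale, these are the midpoint slopes suggested by Jin et al.

### 4.2 Gaussian true weights

For $0<\theta\le1$, define
$$r_\theta=\inf_{0<\kappa<\min(\theta,\delta)}\ \frac{\delta(1-\kappa)^2+\sigma^2\kappa^2}{\delta-\kappa^2}.\tag{8}$$

**Theorem 4.2.** Let $W\sim N(0,1)$, $\sigma>0$ and $\gamma>0$.

(a) For every finite grid and every sequence of regularizers, with probability tending to one, all fits with quantization rate at least $1-\theta$ have error at least $r_\theta-\gamma$.

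(b) There are a finite grid and a block PAR for which, with probability tending to one, the solutions of (4) have quantization rate at least $1-\theta$ and error at most $r_\theta+\gamma$.

We have $r_\theta\ge(1-\theta)^2$ for every $\delta$. Thus a convex regularizer that quantizes 90% of the weights has asymptotic error at least $0.81$, while $w=0$ has error 1. In this model, a solution that is both accurate and almost fully quantized requires a further step, such as rescaling or rounding.

## 5 Conclusion

In Gaussian regression with i.i.d. true weights, restricting convex regularizers to separable, piecewise-affine ones loses nothing in error or quantization rate under noise. It also loses nothing in the sample size for noiseless recovery of a quantized model. The limits in Section 4 are therefore limits of convex regularization as a whole.

Our results concern minimizers of the regularized objective. They do not describe the annealing to hard quantization in the practical PARQ algorithm. We leave correlated features and other losses open.

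## Appendix A. Proofs

An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cd}$ for $d\ge d_0$. The numbers $c$ and $d_0$ may depend on the model and on fixed radii and tolerances. They never depend on $R$ or on the convex set considered. Constants written $C$ are, in addition, independent of the tolerance $\varepsilon\in(0,1)$.

### A.1 Proof of Lemma 2.1

(a) We have $G-h_\tau/\tau\in\partial\Psi(W+h_\tau)$, and likewise for $\tau'$. Monotonicity of $\partial\Psi$ gives $(h_{\tau'}-h_\tau)\big((\tau'/\tau)h_\tau-h_{\tau'}\big)\ge0$.

(b) Monotonicity follows from (a). The map $\eta=0$ gives $\mathcal E\le\mathbf EW^2$. Since scalar maps are 1-Lipschitz, so is $\sqrt{\mathcal E}$.

(c) We project the score onto monotone functions, a device that Feng et al. (2024) use to design convex losses. Let
$$f(t)=t-\mathbf E[W\mid Y=t]=\mathbf E[\tau G\mid Y=t].$$
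Then $f'(t)=1-\operatorname{Var}(W\mid Y=t)/\tau^2\le1$. Let $\psi$ be the projection of $f$ onto the cone of nondecreasing functions in $L^2(\operatorname{Law}Y)$.

In the quantile variable, $\psi$ is the derivative of the greatest convex minorant of the primitive of $f$. Hence $\psi$ is continuous, equals $f$ on the closed contact set, and is locally constant elsewhere. Its increment over a compact interval is either zero or the increment of $f$ between the extreme contact points in that interval. So $\psi$ is 1-Lipschitz, and $\eta_\star(t)=t-\psi(t)$ is a scalar map.

For every scalar map $\eta$, the function $\chi(t)=t-\eta(t)$ is nondecreasing, and
$$\mathbf E(\eta(Y)-W)^2=\mathbf E(\tau G-f(Y))^2+\mathbf E(f(Y)-\chi(Y))^2 .$$
Thus $\eta_\star$ is optimal. Projection onto a cone gives $\mathbf E[\psi(Y)(\tau G-\psi(Y))]=0$. With $h=\tau G-\psi(Y)=\eta_\star(Y)-W$, this says $\mathbf Eh^2=\tau\mathbf E[Gh]$. Now apply (2). ∎

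### A.2 Concentration and Gaussian comparison

Let $g\sim N(0,I_d)$ be independent of $w^\circ$. Define
$$L(w)=\frac{\|y-Aw\|_2}{\sqrt d},\qquad \ell(w)=\sqrt{\delta\big(\sigma^2+\|w-w^\circ\|^2\big)}-\langle g,w-w^\circ\rangle .$$
Let $B$ be a ball of fixed radius for $\|\cdot\|$, centered at zero. For a deterministic nonempty compact set $K\subset B$, put $m(K)=\mathbf E\min_K\ell$. Then $|m(K)|\le C$. Also, $\|w^\circ\|,\|g\|\le C$ w.o.p.

**Lemma A.1.** Let $F(w^\circ,g)$ be $C$-Lipschitz for the normalized norm. Then $|F-\mathbf EF|\le\varepsilon$ w.o.p., uniformly in $F$. If $|F(0,0)|\le C$, the same conclusion holds for $F^2$.

*Proof.* By scaling, take $F$ to be 1-Lipschitz. Replace each pair $(w_i^\circ,g_i)$ of length greater than $T$ by zero. For large $T$, this changes $F$ by at most $\varepsilon$ in mean and, by Chernoff's bound, by at most $\varepsilon$ w.o.p.

Truncated inputs $z,z'$ that differ in a fraction $\rho(z,z')$ of the pairs are at distance at most $2T\sqrt\rho\le\varepsilon+T^2\rho/\varepsilon$. Therefore, on truncated inputs,
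$$\tilde F(z)=\inf_{z'\text{ truncated}}\big\{F(z')+T^2\rho(z,z')/\varepsilon\big\}$$
is within $\varepsilon$ of $F$. It has bounded differences $T^2/(\varepsilon d)$. McDiarmid's inequality gives the first claim with $5\varepsilon$ in place of $\varepsilon$.

If $|F(0,0)|\le C$, the fourth moments of $F$ are uniformly bounded. Its variance then tends to zero uniformly, which gives the second claim. ∎

The function $\min_K\ell-\langle g,w^\circ\rangle$ is $C$-Lipschitz, and $|\langle g,w^\circ\rangle|\le\varepsilon/2$ w.o.p. Hence
$$\big|\min_K\ell-m(K)\big|\le\varepsilon\quad\text{w.o.p.}\tag{9}$$

We use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015), with auxiliary variables as in Miolane and Montanari (2021). Let $\mathsf G,\zeta,\zeta'$ have independent standard Gaussian entries. Let the vectors $x_i,u_j$ and the scalar $\psi_{ij}$ depend continuously on indices $i,j$ in compact sets. Then
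$$\mathbf P\Big(\min_i\max_j\{u_j^\top\mathsf Gx_i+\psi_{ij}\}\le t\Big)\le2\,\mathbf P\Big(\min_i\max_j\{\|x_i\|_2\,\zeta^\top u_j+\|u_j\|_2\,\zeta'^\top x_i+\psi_{ij}\}\le t\Big).$$
Transposing and changing signs gives the same inequality with $\max_j\min_i$ and "$\ge t$".

Condition on $w^\circ$. We have $y-Aw=\mathsf Gx$, where $\mathsf G=[\sqrt dA,\ \xi]$ and $x=((w^\circ-w)/\sqrt d,\ \sigma)$. Write $\zeta'=(g,g_0)$. After division by $\sqrt d$, the maximum of the comparison process over unit vectors $u$ is
$$\frac{\|\zeta\|_2}{\sqrt d}\sqrt{\sigma^2+\|w-w^\circ\|^2}-\langle g,w-w^\circ\rangle+\frac{\sigma g_0}{\sqrt d}.$$
This is within $\varepsilon$ of $\ell(w)$, uniformly on $B$, w.o.p. We obtain two inequalities for large $d$.

First, for a compact set $S\subset B$ depending only on $w^\circ$, and a function $\Phi$ continuous on $S$,
$$\mathbf P\big(\min_S(L+\Phi)\le t\big)\le2\,\mathbf P\big(\min_S(\ell+\Phi)\le t+\varepsilon\big)+e^{-cd}.\tag{10}$$
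Second, for compact sets $S$ and $K\subset B$ and continuous $\psi$, the inequality $\max_u\min_w\le\min_w\max_u$ gives
$$\begin{aligned}&\mathbf P\Big(\max_{s\in S,\ \|u\|_2=1}\ \min_{w\in K}\Big\{\frac{u^\top(y-Aw)}{\sqrt d}+\psi(s,w)\Big\}\ge t\Big)\\&\qquad\le2\,\mathbf P\Big(\max_{s\in S}\min_{w\in K}\{\ell(w)+\psi(s,w)\}\ge t-\varepsilon\Big)+e^{-cd}.\end{aligned}\tag{11}$$

**Lemma A.2.** Let $K\subset B$ be deterministic, nonempty, compact and convex. Then $\min_KL\le\max(m(K),0)+\varepsilon$ w.o.p. If $m(K)<-\varepsilon$, then w.o.p. $K$ contains two distinct interpolants.

*Proof.* Put $D=\max_{\|u\|_2=1}\min_{w\in K}u^\top(y-Aw)/\sqrt d$. By (9) and (11), $D\le m(K)+\varepsilon$ w.o.p. The minimax theorem on the unit ball gives $\min_KL=\max(D,0)$, which proves the first claim.

For the second, append one independent sample and apply the same bound to the enlarged data. It gives $D<0$. The compact convex set of residuals in $\mathbf R^{n+1}$ therefore contains the origin in its interior. So it contains the points $(0,\dots,0,\pm t)$ for some $t>0$. Their preimages in $K$ are distinct and interpolate the original data. ∎

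### A.3 Proof of Theorem 3.1

We first show that approximate solutions of (3) are close to $\mathcal O$.

**Lemma A.3.** Let $(r_j,\nu_j)$ be outcomes with $r_j$ bounded. Let $\tau_j=\tau(r_j)$ and $\varepsilon_j\to0$. Suppose that there are random scalar maps $\eta_j$, independent of $(W,G)$, for which $h_j=\eta_j(W+\tau_jG)-W$ satisfies
$$\operatorname{dist}\big(\nu_j,\operatorname{Law}(W,W+h_j)\big)\le\varepsilon_j,\qquad\mathbf Eh_j^2\le r_j+\varepsilon_j,\qquad\mathbf E[Gh_j]\le\delta\tau_j+\varepsilon_j.\tag{12}$$
If $\sigma=0$, suppose also that
$$\mathcal E(t)\le\delta t^2+C\tau_j+\varepsilon_j\qquad(0<t\le1).\tag{13}$$
Then a subsequence of $(r_j,\nu_j)$ converges to a point of $\mathcal O$. In particular, if $\sigma>0$, then $\mathcal O\cap\{r\le M\}$ is compact.

*Proof.* Pass to a subsequence with $r_j\to r$, and let $\tau=\tau(r)$. If $\tau=0$, then $\sigma=r=0$ and $\nu_j\to\operatorname{Law}(W,W)$. In this case (13) gives $\delta\ge\delta^\star$, so the limit is admissible.

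Suppose $\tau>0$. The variables $\eta_j(0)$ are bounded in $L^2$, and the maps are 1-Lipschitz. By the Arzelà–Ascoli and Prokhorov theorems, a subsequence of the $\eta_j$ converges in law, for locally uniform convergence, to a random scalar map $\eta$. Take $\eta$ independent of $(W,G)$ and put $h=\eta(Y)-W$. Then $(W,G,h_j)$ converges in law to $(W,G,h)$.

Fatou's lemma gives $\mathbf Eh^2\le r$. The products $Gh_j$ are bounded in $L^{3/2}$, so $\mathbf E[Gh]\le\delta\tau$. By (2), condition (3) holds. ∎

Choose $B$ so that w.o.p. it contains every $w$ with $r(w)\le M$.

**Step 1: bracketing the path.** Let $K_t=B\cap\{R\le t\}$, for those $t$ where this set is nonempty. The function $t\mapsto m(K_t)$ is bounded and nonincreasing. Divide its domain into at most $C/\varepsilon$ intervals, on each of which it varies by at most $\varepsilon$.

For each interval, let $K^-$ be the intersection of its sets $K_t$, and let $K^+$ be the closure of their union. Both are nonempty, compact and convex. The minima of $\ell$ over them are monotone limits of its minima over the $K_t$. Dominated convergence gives
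$$m(K^-)\le m(K^+)+\varepsilon .$$
Apply Lemma A.2 to all the sets $K^-$ simultaneously.

Let $\hat w\in B$ be any fit. Put $t=R(\hat w)$, and take the sets $K^\pm$ of the interval containing $t$. By (1), $\hat w$ minimizes $L$ on $K_t$. Moreover, $K_t$ contains at most one interpolant. Indeed, there is none if $L(\hat w)>0$, and otherwise our uniqueness requirement applies.

Since $K^-\subset K_t\subset K^+$, Lemma A.2 gives $m(K^-)\ge-\varepsilon$ and $L(\hat w)\le m(K^-)+2\varepsilon$. Thus, w.o.p., every fit in $B$ satisfies
$$\hat w\in K,\qquad m(K)\ge-2\varepsilon,\qquad L(\hat w)\le m(K)+3\varepsilon\tag{14}$$
for one of at most $C/\varepsilon$ deterministic sets $K=K^+$.

**Step 2: projections give scalar maps.** Fix such a set $K$ with $m(K)\ge-2\varepsilon$. Let $\Pi_K$ be the projection onto $K$, and put
$$v^\tau=\Pi_K(w^\circ+\tau g),\qquad h^\tau=v^\tau-w^\circ .$$
Draw a coordinate $I$ uniformly at random. Let $\eta_\tau(x)$ be the $I$th coordinate of the projection after the $I$th entry of $w^\circ+\tau g$ is replaced by $x$. Projections are monotone and nonexpansive, so $\eta_\tau$ is a scalar map. It is independent of $(W,G):=(w_I^\circ,g_I)$. With $h=\eta_\tau(Y)-W$, we have
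$$\mathbf E\,\nu(v^\tau)=\operatorname{Law}(W,W+h),\qquad\mathbf E\|h^\tau\|^2=\mathbf Eh^2,\qquad\mathbf E\langle g,h^\tau\rangle=\mathbf E[Gh].\tag{15}$$

Choose $T\ge1$ so that w.o.p. $\tau(r(w))\le T$ for all $w\in B$. Then w.o.p. the three random quantities in (15) are within $\varepsilon$ of their means for all $\tau\in[0,T]$. For fixed $\tau$, this follows from Lemma A.1, applied to finitely many integrals $\int\varphi_m\,d\nu(v^\tau)$ and to the squares of $\|h^\tau\|$ and $\|g\pm h^\tau\|$. A finite net gives uniformity, since $\|v^\tau-v^{\tau'}\|\le|\tau-\tau'|\,\|g\|$.

**Step 3: near-minimizers are near projections.** Work on the events of Step 2 and (9), with $\|w^\circ\|,\|g\|\le C$. Then $\min_K\ell\ge-3\varepsilon$. Let $w\in K$ satisfy $\ell(w)\le m(K)+4\varepsilon$, and put $\tau=\tau(r(w))$. If $\tau>0$, define
$$\ell_\tau(w')=\frac{\delta\tau}2+\frac{\sigma^2+\|w'-w^\circ\|^2}{2\tau}-\langle g,w'-w^\circ\rangle .$$
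By the AM–GM inequality, $\ell_\tau\ge\ell$, with equality at $w$. The function $\ell_\tau$ is $(1/\tau)$-strongly convex, and its minimizer on $K$ is $v^\tau$. Therefore
$$\frac{\|w-v^\tau\|^2}{2\tau}\le\ell_\tau(w)-\ell_\tau(v^\tau)\le\ell(w)-\min_K\ell\le5\varepsilon .$$
If $\tau=0$, then $w=w^\circ=v^0$. In both cases $\|w-v^\tau\|\le C\sqrt\varepsilon$. We also have
$$\delta\tau-\langle g,w-w^\circ\rangle=\ell(w)\ge-3\varepsilon .$$
By Step 2, the outcome $o(w)$ and the map $\eta_\tau$ satisfy (12) with tolerance $C\sqrt\varepsilon$.

If $\sigma=0$, we must also check (13). In this case $\|w-w^\circ\|=\sqrt\delta\,\tau$. For $t\le1$, the projection inequality $\langle tg-h^t,\,w-v^t\rangle\le0$ and the bound $\ell(v^t)\ge-3\varepsilon$ give
$$\|h^t\|^2\le t\langle g,h^t\rangle+C\tau\le t\sqrt\delta\,\|h^t\|+C(\tau+\varepsilon).$$
Hence $\|h^t\|^2\le\delta t^2+C(\tau+\varepsilon)$. By (15), $\mathcal E(t)\le\mathbf E\|h^t\|^2\le\|h^t\|^2+\varepsilon$. This proves (13).

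By Lemma A.3 and a contradiction argument, we can now fix $\varepsilon$ so small that these inequalities force $\operatorname{dist}(o(w),\mathcal O)<\gamma$. The choice does not depend on $d$ or $K$.

**Step 4: returning to the data.** Let $S=\{w\in K:\operatorname{dist}(o(w),\mathcal O)\ge\gamma\}$. This compact set depends only on $w^\circ$. By Step 3, $\min_S\ell>m(K)+4\varepsilon$ w.o.p. By (10), $\min_SL>m(K)+3\varepsilon$ w.o.p. So no point satisfying (14) lies in $S$. A union bound over the sets $K$ completes the proof. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

**Step 1: constructing the PAR.** Start with a random map $\eta$ satisfying (3). We modify it four times. Each time, the change in $(r,\nu)$ and the loss in $\mathbf P(\eta(Y)\in\mathcal Q)$ can be made arbitrarily small.

1. With small probability, replace $\eta$ by $\eta_\star$. This does not increase the mean squared error. Since $\mathbf E\eta_\star'(Y)\le r/\tau^2<\delta$, it makes the last inequality of (3) strict.

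2. Write $\eta=\mathbf{prox}_{\tau\Psi}$. Increase $\tau$ slightly, keeping $\Psi$ fixed, and reset $r=\delta\tau^2-\sigma^2$. Lemma 2.1(a) and $\sigma>0$ make the middle inequality of (3) strict. The change in $\eta(Y)$ is small in $L^2$, so the last inequality stays strict by (2). For each $q\in\mathcal Q$,
$$\mathbf P(\eta(Y)=q)=\mathbf P\big(G-(q-W)/\tau\in\partial\Psi(q)\big).$$
This is continuous in $\tau$, because $G$ has a density and is independent of $(W,\Psi)$.

3. Record the values of $\eta$ at the nodes $N^{-1}\mathbf Z\cap[-N,N]$, clipped to $[-N,N]$. Partition the possible records into finitely many cells of diameter at most $1/N$. Do this so that, for each $q\in\mathcal Q$, the set of nodes with value $q$ is constant on each cell. Replace each record by a fixed member of its cell. Join consecutive values by a flat piece followed by a piece of slope 1, and extend by constants.

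   The resulting $\eta_N$ ranges over finitely many proximal maps of PARs. Dominated convergence gives $\eta_N(Y)\to\eta(Y)$ in $L^2$, so both strict inequalities persist for large $N$. If $\eta(Y)=q\in\mathcal Q$, then almost surely $Y$ is interior to $\eta^{-1}(q)$, and hence $\eta_N(Y)=q$ for all large $N$. Replace $\eta$ by $\eta_N$ with $N$ large.

4. With small probability, replace $\eta$ by a constant $b$. The mean squared error is below $r$ at $b=0$ and tends to infinity with $b$. Choose $b$ so that it equals $r$.

We now have a random PAR $\Psi$, taking finitely many values, for which $\eta=\mathbf{prox}_{\tau\Psi}$ satisfies
$$\mathbf E(\eta(Y)-W)^2=r=\delta\tau^2-\sigma^2,\qquad\kappa:=\mathbf E\eta'(Y)<\delta .$$
Assign these PARs to the coordinates in the corresponding proportions, and put $\Phi(w)=\frac1d\sum_i\Psi_i(w_i)$. Problem (4) minimizes $L+\Phi$. It remains to show that its solutions have limiting outcome $(r,\nu)$ and limiting quantization rate at least $\operatorname{qr}(\nu)$, where now $\nu=\operatorname{Law}(W,\eta(Y))$.

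We follow the primal and dual comparisons that Miolane and Montanari (2021) use for the Lasso. All limits are in probability. Gradients and conjugates refer to $\langle\cdot,\cdot\rangle$.

**Step 2: the outcome.** Let $v_i=\mathbf{prox}_{\tau\Psi_i}(w_i^\circ+\tau g_i)$ and $s^\star=g-(v-w^\circ)/\tau\in\partial\Phi(v)$. By the law of large numbers and (2),
$$o(v)\to(r,\nu),\qquad\ell(v)\to\ell_0:=\tau(\delta-\kappa)>0,\qquad\|\nabla\ell(v)+s^\star\|\to0,$$
and $\Phi(v)$ tends to a constant $\phi_0$. Since $\sigma>0$, the function $\ell$ is strongly convex on the bounded domain of $\Phi$, with a modulus independent of $d$ when $\|w^\circ\|\le C$. Uniformly on that domain,
$$\ell(w)+\Phi(w)\ge\ell_0+\phi_0+c\|w-v\|^2-o(1).\tag{16}$$

The set $K=\{\Phi\le\phi_0+\varepsilon\}$ contains $v$ with probability tending to one. So $m(K)\le\ell_0+o(1)$ by (9). Since $\varepsilon$ is arbitrary, Lemma A.2 gives
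$$\min(L+\Phi)\le\ell_0+\phi_0+o(1).$$

Let $S$ consist of the points of the domain with $\operatorname{dist}(o(w),(r,\nu))\ge\varepsilon$ or $|\Phi(w)-\phi_0|\ge\varepsilon$. Both $o$ and $\Phi$ are Lipschitz on the domain. Thus, with probability tending to one, $S$ is at a fixed positive distance from $v$. By (16) and (10), $S$ contains no minimizer of $L+\Phi$, again with probability tending to one. Hence, uniformly over the minimizers $\hat w$, we have $o(\hat w)\to(r,\nu)$ and $\Phi(\hat w)\to\phi_0$.

Applying (16) and (10) to the whole domain gives $\min(L+\Phi)\to\ell_0+\phi_0$. So $L(\hat w)\to\ell_0>0$, and $\hat w$ is a fit.

**Step 3: exact quantization.** Let $\hat u=(y-A\hat w)/\|y-A\hat w\|_2$ and $\hat s=\sqrt dA^\top\hat u$. Then $\hat s_i\in\partial\Psi_i(\hat w_i)$, and $\|\hat s\|\le\|A\|_{\rm op}\le C$ w.o.p. For every $w$,
$$\frac{\hat u^\top(y-Aw)}{\sqrt d}+\langle\hat s,w\rangle-\Phi^*(\hat s)=L(\hat w)+\Phi(\hat w).\tag{17}$$

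Let $S'$ be the compact set of vectors $s$ with $\|s\|\le C$ such that $s_i$ is one of the finitely many slopes of $\Psi_i$ for at least $(\kappa+\varepsilon)d$ indices $i$. The variable $(Y-\eta(Y))/\tau$ is a slope of $\Psi$ exactly on the slanted pieces of $\eta$, which have probability $\kappa$. So for some $\rho>0$, with probability tending to one, at most $(\kappa+\varepsilon/2)d$ entries $s_i^\star$ are within $\rho$ of a slope of $\Psi_i$. Then
$$\|s-s^\star\|^2\ge\rho^2\varepsilon/2\qquad\text{for all }s\in S'.$$

The gradient of $\ell$ is $(1/\beta)$-Lipschitz, where $\beta=\sigma/\sqrt\delta$. Given $s\in S'$, take $w=v-\beta(s-s^\star)$, which lies in a sufficiently large fixed ball. Since $\Phi^*(s)\ge\langle s,v\rangle-\Phi(v)$,
$$\ell(w)+\langle s,w\rangle-\Phi^*(s)\le\ell_0+\phi_0-\frac\beta2\|s-s^\star\|^2+o(1).$$
Apply (11) on this ball with $\psi(s,w)=\langle s,w\rangle-\Phi^*(s)$. Comparison with (17) shows that $\hat s\notin S'$ with probability tending to one.

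If $\hat w_i$ is not a knot, then $\hat s_i$ is a slope. Let $\mathcal N$ be the finite set consisting of $\mathcal Q$ and all the knots. The fraction of weights in $\mathcal N$ is therefore at least
$$1-\kappa-o(1)=\mathbf P(\eta(Y)\in\mathcal N)-o(1).$$
By weak convergence, the fraction in the closed set $\mathcal N\setminus\mathcal Q$ is at most $\mathbf P(\eta(Y)\in\mathcal N\setminus\mathcal Q)+o(1)$. Subtracting proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** The function $\operatorname{qr}$ is upper semicontinuous. Around each point of the compact set $\mathcal O\cap\{r\le M+1\}$, choose an open ball of radius at most $\gamma/2$ on which $\operatorname{qr}$ exceeds its value at the center by at most $\gamma/2$. Finitely many of these balls cover a $\gamma'$-neighborhood of that set, for some $\gamma'\in(0,1)$. Apply Theorem 3.2 to their centers with accuracy $\gamma/2$, and apply Theorem 3.1 with accuracy $\gamma'$. ∎

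### A.5 Proof of Theorem 4.1

For any nondecreasing $a\in\mathbf R^{k-1}$, let $F(a)$ be the right-hand side of (7). We first show that $\delta^\star=\min F$.

Let $\Psi$ be the PAR with slopes $a$. The map $\mathbf{prox}_{\tau\Psi}$ sends $W+\tau s$ to $W$ for every $s\in\partial\Psi(W)$. Since it is 1-Lipschitz, $\mathcal E(\tau)\le\tau^2F(a)$.

Conversely, let $\eta$ be a scalar map and put $\chi(t)=(t-\eta(t))/\tau$. The numbers $b_j=\chi((q_j+q_{j+1})/2)$ are nondecreasing. Set $b_0=-\infty$ and $b_k=+\infty$. Fix $T$, and take $\tau$ so small that $2\tau T$ is less than every grid spacing. If $W=q_j$ and $|G|\le T$, then $\chi(Y)\in[b_{j-1},b_j]$. Since $\eta(Y)-W=\tau(G-\chi(Y))$,
$$\delta^\star\ge\min_b\sum_jp_j\,\mathbf E\big[\operatorname{dist}(G,[b_{j-1},b_j])^2;\ |G|\le T\big].$$
The functions being minimized are continuous and coercive, and they increase to $F$ as $T\to\infty$. By Dini's theorem, their minima tend to $\min F$.

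To find the minimizer, put $J(a)=\mathbf E[(G+a)|G+a|]$. Grouping terms gives
$$F(a)=\frac12\sum_{j<k}\omega_j\big(1+a_j^2-x_jJ(a_j)\big),\qquad\partial_jF=\omega_j\,\mathbf E|G+a_j|\Big(\frac{a_j}{\mathbf E|G+a_j|}-x_j\Big).\tag{18}$$
The function $F$ is convex, since $|J''|\le2$ and $|x_j|<1$. The map $a\mapsto a/\mathbf E|G+a|$ is an increasing bijection from $\mathbf R$ onto $(-1,1)$, so (6) is well defined.

A nondecreasing sequence minimizes a differentiable convex function over such sequences exactly when, on each maximal constant block, the partial derivatives sum to zero and have nonpositive initial sums. These conditions hold at $\bar x$ for the numbers $\omega_j(\bar x_j-x_j)$. At the point (6), the derivatives in (18) are those numbers times a positive factor that is constant on each block. So (6) minimizes $F$, which proves (7).

(a) By Amelunxen et al. (2014, Theorem II), recovery succeeds with probability tending to one if $n$ exceeds the statistical dimension of the descent cone at $w^\circ$ by a positive multiple of $d$. That dimension is the expected squared Euclidean distance from $g$ to the polar cone. The polar cone contains the subdifferential. By the law of large numbers, the dimension is thus at most $(\delta^\star+o(1))d$.

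(b) An admissible outcome with $r>0$ satisfies $\mathcal E(\tau)\le r=\delta\tau^2$. If $\delta<\delta^\star$, this fails for all small $\tau$, and $r=0$ is not admissible either. So $r$ is bounded away from zero on $\mathcal O$, and Theorem 3.1 applies. ∎

The first two consequences stated after the theorem follow directly from (6) and (7). For the third, $x_j=\tanh(\Delta(q_j+q_{j+1})/4)$ is increasing, so $\bar x=x$. Expanding (6) at zero gives $a_j=\sqrt{2/\pi}\,x_j+O(|x_j|^3)$ for small $x_j$. Each minimized bracket in (18) lies in $[0,1]$, so the resulting remainder below is uniform in $j$:
$$1-\delta^\star=\frac{p_1+p_k}2+\sum_{j<k}\omega_j\Big(\frac{x_j^2}\pi+O(x_j^4)\Big)=(1+o(1))\frac{\Delta^2}{2\pi}.$$

### A.6 Proof of Theorem 4.2

(a) Let $(r,\nu)$ be admissible with $\operatorname{qr}(\nu)\ge1-\theta$. Put $h=\eta(Y)-W$ and $\kappa=\mathbf E\eta'(Y)$. Since $\eta'=0$ almost everywhere on $\eta^{-1}(\mathcal Q)$, we have $\kappa\le\min(\theta,\delta)$. Integration by parts gives $\mathbf E[Wh]=\kappa-1$ and $\mathbf E[Gh]=\tau\kappa$. By Bessel's inequality,
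$$r\ge\mathbf Eh^2\ge(1-\kappa)^2+\kappa^2(\sigma^2+r)/\delta .$$
This forces $\kappa^2<\delta$. Rearranging, and using continuity at the endpoints in (8), we get $r\ge r_\theta$.

The outcomes with $\operatorname{qr}\ge1-\theta$ and $r\le r_\theta-\gamma$ therefore form a closed set disjoint from $\mathcal O$. By the compactness in Lemma A.3, this set is at positive distance from $\mathcal O$. Theorem 3.1 applies.

(b) Choose $0<\kappa<\min(\theta,\delta)$ and $r<r_\theta+\gamma$ so that $r$ strictly exceeds the fraction in (8). The map $\eta(t)=\kappa t$ then satisfies both inequalities in (3) strictly.

Let $\eta_N$ be the proximal map of the PAR that interpolates $\frac{1-\kappa}{2\kappa}x^2$ on $\mathcal Q_N=N^{-1}\mathbf Z\cap[-N,N]$. Then $\eta_N(Y)\to\kappa Y$ in $L^2$. By (2),
$$\mathbf P(\eta_N(Y)\notin\mathcal Q_N)=\mathbf E\eta_N'(Y)\to\kappa<\theta .$$
For large $N$, the map $\eta_N$ gives an admissible outcome with error $r$ and quantization rate above $1-\theta$ on $\mathcal Q_N$. Theorem 3.2 completes the proof. ∎
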